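# Equilibrium Design in Stochastic Mean-Payoff Games with Probabilistic Reward Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** No algorithm can approximate the best or the worst Nash equilibrium payoff of a multi-player stochastic game. We show that near-optimal incentives for such games can nevertheless be computed. We consider mean-payoff games with observed actions, either turn-based with randomised strategies or concurrent with pure strategies. The designer pays the players through a probabilistic reward machine whose state is public.

Suppose that the weights of the $n$ players lie in $[0,W]$ and that the budget per step is at least $3nW$. Then the optimistic and the pessimistic design problems have the same value. For every $\varepsilon>0$, we compute a finite machine whose *worst* equilibrium is within $\varepsilon$ of the *best* equilibrium payoff achievable by any bounded reward scheme. With $W$ and $1/\varepsilon$ in unary, approximating the value is PSPACE-complete, and for fixed $n$ it takes polynomial time once $n$ zero-sum games have been solved. For arbitrary budgets, we solve the optimistic problem up to $\varepsilon$ using $\varepsilon$ extra budget.

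## 1 Introduction

Nash equilibrium (NE) is a standard tool for predicting the behaviour of a system of self-interested agents. When the prediction is unsatisfactory, *equilibrium design* [9] asks how to repair it by paying the agents, without changing the rules of the system. Najib and Perelli [14] gave this question a quantitative form. The agents and the designer have mean-payoff objectives. Payments are issued by a *reward machine* under a budget per step, and are deducted from the designer's payoff. The designer tries to improve either her best equilibrium (*weak improvement*) or her worst one (*strong improvement*).

The games of [14] are deterministic. Reward machines, however, come from reinforcement learning [17], where environments are stochastic and agents randomise. In that setting there is a known obstacle. By a theorem of Ummels and Wojtczak [18], the best and worst equilibrium payoffs of a turn-based stochastic game cannot even be approximated. A designer who evaluates candidate machines one at a time therefore already fails on the machine that pays nothing.

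In this paper we show that the design problem can be solved anyway. We assume that actions are observed and that the machine may toss public coins. The game is either turn-based with randomised strategies, or concurrent with pure strategies. Let the weights of the $n$ players lie in $[0,W]$.

1. **Budgets of at least $3nW$.** The weak and strong optima coincide, and neither a larger budget nor infinite memory increases them. We compute an $\varepsilon$-optimal finite machine under which all equilibria induce the same distribution on plays (Theorem 8).
2. **Complexity.** With $W$ and $1/\varepsilon$ in unary, approximating this common optimum is PSPACE-complete. For fixed $n$ it takes polynomial time, given the values of $n$ zero-sum games (Theorem 9).
3. **Arbitrary budgets.** For every budget $\beta$, we compute a machine of budget $\beta+\varepsilon$ that reaches the weak optimum for $\beta$ up to $\varepsilon$ (Theorem 10).

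The difficulty is that the designer must keep track of the payoff she has promised to each player. These promises are real numbers that change at every chance move. Without discounting, the errors made by rounding them accumulate without bound. We track instead the *weight* that the designer puts on each player's payoff. Weights only increase, so they give a finite zero-sum auxiliary game whose value bounds every equilibrium under every machine. A fixed-point argument then turns a strategy of this game into a finite plan that no player wishes to leave. The loss in this step is a sum of martingale increments, and we bound it independently of the length of the play.

**Related work.** The model extends [14] and [9]. Dynamic taxes for deterministic games with temporal goals are studied in [10]. In deterministic mean-payoff games, optimistic incentives are studied in [8], and pessimistic commitment against a single follower in [7, 3]. We do not use the auxiliary game of [14], in which the designer is one more player: its worst equilibrium minimises over the designer's strategies too, whereas strong improvement maximises over them.

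Several ingredients have earlier sources. The description of equilibrium outcomes by punishment values follows [19]. Recursion on promised payoffs is standard for repeated games [1], and gives algorithms for finite-horizon stochastic games [22]. Increasing welfare weights come from Marcet and Marimon's theory of discounted recursive contracts [12], and a Lagrangian zero-sum game for finite game trees appears in [20]. Removing unwanted equilibria by payments that are never made is the idea of $k$-implementation [13]; it is applied to learning agents in [21]. What is new here is the finite, horizon-independent form of the duality (Lemmas 5 and 6), and the resulting theorems for undiscounted stochastic games.

## 2 Preliminaries

**Mean-Payoff.** For a bounded real sequence $z$, let $\mathsf{mp}(z)=\liminf_{k\to\infty}\frac1k\sum_{t<k}z_t$. We write $\|r\|$ for the $\ell_1$-norm. Precisions $\varepsilon$ are reciprocals of positive integers.

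**Multi-Player Stochastic Mean-Payoff Game.** A game is a tuple $\mathcal G=\langle N,St,s_{\rm in},(d_i)_{i\in N},P,(w_i)_{i\in N},w_g\rangle$, where:

- $N=\{1,\dots,n\}$ is the set of players, and $St$ is a finite set of states with initial state $s_{\rm in}$;
- $d_i(s)$ is the finite non-empty set of actions of player $i$ at $s$, and $E$ denotes the set of *pairs* $e=(s,a)$ with $a\in\prod_i d_i(s)$;
- $P(\cdot\mid e)$ is a rational distribution on $St$, listed for every $e\in E$;
- $w_i$ and $w_g$ are the weight functions on $St$ of player $i$ and of the designer.

The input game has integer weights. Adding a constant to $w_i$ does not affect equilibria, so we assume $0\le w_i\le W$ for all $i\in N$, with $W\geq 1$. The global weight $w_g$ is unrestricted. We put $N^+=N\cup\{g\}$ and $Pf(e)=\sum_{s'}P(s'\mid e)f(s')$. The game is *turn-based* if at every state at most one player has more than one action.

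A strategy maps histories of states and action profiles to distributions over available actions. It is *pure* if it never randomises. Thus actions are observed, as in [19], whereas the strategies of [14] formally read states only. For a profile $\sigma$ and $j\in N^+$, we let $\mathsf{pay}_j(\sigma)$ be the expectation of $\mathsf{mp}(w_j(s_0)w_j(s_1)\cdots)$.

**Nash Equilibrium.** A profile is an NE if no player can increase his payoff by changing his own strategy. Throughout, we work in either of two settings:

- **(R)** the game is turn-based and strategies are randomised;
- **(P)** the game is arbitrary and strategies are pure.

We write $\mathsf{bestNE}(\mathcal G)$ and $\mathsf{worstNE}(\mathcal G)$ for the supremum and infimum of $\mathsf{pay}_g$ over all NE. Both are $-\infty$ if there is no NE.

**Punishment.** For a player $i$, consider the zero-sum game in which, at every step, the other players choose $a_{-i}$, then $i$ chooses $a_i$, and then chance moves. Player $i$ maximises the expected mean-payoff of $w_i$. This game has rational values $p_i(s)$, and both sides have pure positional strategies that are optimal from every state [11]. We call the strategy of the other players the *punishment of $i$*. The *temptation* of $i$ at $e=(s,a)$ is

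$$\theta_i(e)=\max_{b\in d_i(s)}Pp_i\big(s,(a_{-i},b)\big)\in[0,W].$$

**End Components.** An *end component* is a non-empty set $C\subseteq E$ whose graph is strongly connected and whose pairs lead only to states of $C$. A *flow* on $C$ is a probability vector $x$ on $C$ with $\sum_a x(s,a)=\sum_e x(e)P(s\mid e)$ for all $s$. We put $w_j(x)=\sum_{s,a}x(s,a)w_j(s)$. We use two standard facts [2, 4].

- However actions are chosen, almost surely the pairs that occur infinitely often form an end component, and every limit point of the empirical frequencies is a flow on it.
- Rational flows of full support are dense among the flows on $C$. If $x$ has full support, then playing $a$ at $s$ with probability proportional to $x(s,a)$ yields the frequencies $x$ almost surely, from every state of $C$.

## 3 Probabilistic Reward Machines for Equilibrium Design

We allow reward machines to have random transitions, as in [6].

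**Definition 1 (Reward Machine).** A reward machine (RM) is a tuple $\mathcal M=\langle Q,\mu,\mathsf{up},\tau\rangle$. Here $Q$ is a finite set of states with initial distribution $\mu$. The distribution $\mathsf{up}(q,e,s')$ gives the next state after the game moves through $e$ to $s'$. The vector $\tau(s,q)\in\mathbb Q_{\ge0}^n$ gives the rewards. All probabilities are rational. The machine is a *$\beta$-RM* if $\|\tau(s,q)\|\le\beta$ everywhere. A *reward scheme* is defined in the same way, but with countable $Q$, real probabilities and any bounded $\tau$.

**Reward Machine implementation.** The game $\mathcal G\dagger\mathcal M$ has states $(s,q)$, which all players observe. Its actions are those of $\mathcal G$, and its transitions combine $P$ and $\mathsf{up}$. Player $i$ has weight $w_i(s)+\tau_i(s,q)$, and the global weight is $w_g(s)-\|\tau(s,q)\|$.

**Definition 2 (Design values).** With $\mathcal M$ ranging over $\beta$-RMs, let

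$$V_{\rm weak}(\beta)=\sup_{\mathcal M}\mathsf{bestNE}(\mathcal G\dagger\mathcal M),\qquad V_{\rm strong}(\beta)=\sup_{\mathcal M}\mathsf{worstNE}(\mathcal G\dagger\mathcal M).$$

Let $V$ be the supremum of $\mathsf{bestNE}(\mathcal G\dagger\mathcal M)$ over all reward schemes.

Clearly $V_{\rm strong}(\beta)\le V_{\rm weak}(\beta)\le V$. The improvements of [14] subtract a baseline, $\mathsf{bestNE}(\mathcal G)$ or $\mathsf{worstNE}(\mathcal G)$. The baseline does not depend on the machine, so we do not need it to find the best improvement. This matters, because it cannot be computed.

**Proposition 1 (after [18]).** *In both settings, neither $\mathsf{bestNE}(\mathcal G)$ nor $\mathsf{worstNE}(\mathcal G)$ can be computed within $1/3$, even for turn-based games with weights in $\{0,1\}$.*

*Proof.* Consider turn-based stochastic games in which each player wants to reach a given set of sinks. It is undecidable whether such a game has an NE in which a designated player wins almost surely, both for randomised and for pure strategies [18]. Give each player weight $1$ on his target sinks and $0$ elsewhere, and put $w_g=1$ on all states.

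Add an initial state at which the designated player either enters this game, or moves to a new sink with weight $1$ for him and $w_g=0$. Moving to the new sink is always an NE outcome. An NE that enters with positive probability exists exactly when the instance is positive, and then there is one that enters surely. So $\mathsf{bestNE}$ is $1$ or $0$ accordingly. Replacing $w_g$ by $1-w_g$ gives the claim for $\mathsf{worstNE}$. ∎

**Example 1.** Player 1 either quits to a sink with $(w_1,w_g)=(1,0)$, or hands over to player 2. Player 2 has weight $0$ everywhere and chooses between a sink $\ell$ with $(w_1,w_g)=(2,3)$ and a sink $\ell'$ with $(w_1,w_g)=(0,4)$. Without rewards, quitting is an NE outcome, with global payoff $0$.

Under a deterministic machine there is a pure NE, by backward induction. It gives the designer at most $3$, since reaching $\ell'$ requires paying player 1 at least $1$. A probabilistic machine does better. It tosses a fair coin after the handover, pays player 2 a small amount $\eta$ for following the coin, and pays player 1 the same amount for handing over. Every NE then gives the designer $7/2-2\eta$.

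## 4 Reward Engineering

We first replace equilibria by *stable plans*. We then bound stable plans by an auxiliary game, and finally convert a strategy of that game into a machine.

**Definition 3 (Plan).** A *plan from $s$* is a random sequence of pairs $e_t=(s_t,a_t)$ and uniformly bounded rewards $r_t\in\mathbb Q^n_{\geq0}$, with $s_0=s$. We require $s_{t+1}$ to have law $P(\cdot\mid e_t)$ given $\mathcal F_t$, the $\sigma$-field generated by $(e_k,r_k)_{k\le t}$. Its realised payoff vector $Y\in\mathbb R^{N^+}$ is

$$Y_i=\mathsf{mp}\big((w_i(s_t)+r_{t,i})_t\big),\qquad Y_g=\mathsf{mp}\big((w_g(s_t)-\|r_t\|)_t\big).$$

It is a *$\beta$-plan* if always $\|r_t\|\le\beta$. It is *stable* if, almost surely,

$$\mathbb E[Y_i\mid\mathcal F_t]\ge\theta_i(e_t)\qquad\text{for all }i\in N\text{ and all }t.\tag{1}$$

**Lemma 2.** *For every reward scheme $\mathcal M$, every NE of $\mathcal G\dagger\mathcal M$ induces a stable plan.*

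*Proof.* By the tower property, it suffices to prove (1) when conditioning on the full history, including the states of $\mathcal M$ and the profile $a_t$. Fix such a history of positive probability.

In (P), player $i$ can predict the actions of the others. He can therefore play the action that defines $\theta_i(e_t)$, and then follow his optimal zero-sum strategy. Rewards are non-negative, so this yields at least $\theta_i(e_t)$.

In (R), suppose first that $i$ has no choice at $s_t$. He can switch to his optimal strategy after seeing $a_t$, which yields at least $Pp_i(e_t)=\theta_i(e_t)$. If he has a choice, then $\theta_i(e_t)=p_i(s_t)$. In an NE, all actions that he uses with positive probability give the same conditional payoff. This payoff is at least $p_i(s_t)$, since he could switch to his optimal strategy at once. ∎

A *settlement at $s$* is a triple $(C,x,r)$, where $C$ is an end component containing $s$, $x$ is a flow on $C$, and $r\in\mathbb R^n_{\ge0}$. Its *vector* $u$ is given by $u_i=w_i(x)+r_i$ and $u_g=w_g(x)-\|r\|$. We require $u_i\ge\theta_i(e)$ for all $i\in N$ and $e\in C$.

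**Lemma 3.** *Consider a stable $\beta$-plan, and let $C$ be the set of pairs that occur infinitely often. Almost surely, there is a settlement $(C,x,r)$ with $\|r\|\le\beta$ whose vector satisfies $u\ge Y$.*

*Proof.* By Lévy's theorem, $\mathbb E[Y_i\mid\mathcal F_t]\to Y_i$. Hence (1) gives $Y_i\ge\theta_i(e)$ for all $e\in C$. Take a sequence of times along which the empirical frequencies converge to some $x$ and the average rewards converge to some $r$. Each $Y_j$ is a limit inferior, so $u\ge Y$. ∎

For a fixed $\beta$, let $K(s)$ be the closure of the set of vectors $\mathbb E[Y]$ of stable $\beta$-plans from $s$. Define $K(e)$ likewise for plans with $e_0=e$. Call a state or a pair *viable* if its set is non-empty. A stable $\beta$-plan, conditioned on a finite history, continues as a stable $\beta$-plan. Hence such plans use only viable pairs, and viable pairs lead only to viable states. Moreover, every $u\in K(e)$ satisfies

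$$u_i\ge\theta_i(e)\quad(i\in N),\qquad u=\sum_{s'}P(s'\mid e)\,u^{s'}\quad\text{for some }u^{s'}\in K(s').\tag{2}$$

The auxiliary game opposes the designer to an *advocate* of the players. It has two variants. The uncapped variant is used for Theorems 8 and 9, and the capped one only for Theorem 10. We write $\mathbf 1_j$ for the unit vectors of $\mathbb R^{N^+}$.

**Definition 4 (Auxiliary game).** Fix $\lambda^0\in\mathbb R_{\ge0}^{N^+}$, a step $\delta>0$ and an integer $m\geq1$. A *level* is a vector $\lambda=\lambda^0+\delta\sum_{i\in N}k_i\mathbf 1_i$ with $k_i\in\{0,\dots,m\}$. Player $i$ is *saturated* at $\lambda$ if $k_i=m$.

- In the *uncapped* variant, $\lambda^0=\mathbf 1_g$ and $\delta=1/m$. The set $F(s)$ consists of the vectors of settlements at $s$ with $u_i\le W$ for all $i\in N$. There are no exits.
- In the *capped* variant, only viable states and pairs are kept, and the temptations are unchanged. The set $F(s)$ consists of the vectors of settlements at $s$ with $\|r\|\le\beta$. A node $(e,\lambda)$ is an *exit* if some player is saturated. Nodes $(s,\lambda)$ exist only at the other levels.

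The game is played as follows.

- At $(s,\lambda)$, the designer either selects a pair $e=(s,a)$ and moves to $(e,\lambda)$, or *stops* and receives $T(s,\lambda)=\max_{u\in F(s)}\lambda\cdot u$. If $F(s)=\varnothing$, she cannot stop and $T(s,\lambda)=-\infty$.
- At an exit $(e,\lambda)$, the game ends and she receives $\max_{u\in K(e)}\lambda\cdot u$.
- At any other node $(e,\lambda)$, the advocate either *passes* or *raises* an unsaturated player $i$. A pass leads to $(s',\lambda)$ with probability $P(s'\mid e)$. A raise leads to $(e,\lambda+\delta\mathbf 1_i)$ and charges the designer $\delta\theta_i(e)$.

For every stop and exit we fix a maximiser, called its *final vector*. In the uncapped variant we choose it with $u_i=W$ for every saturated $i$. This is possible because then $\lambda_i=\lambda_g=1$, so paying $i$ does not change $\lambda\cdot u$.

Intuitively, a raise forces the designer to buy a share $\delta$ of the payoff of player $i$, at the price of his temptation. In Example 1, the advocate raises $\lambda_1$ to $1/2$ at the handover, for a charge of $1/2$. Both sinks are then worth $4$, which gives $7/2$.

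In both variants, a state with $F(s)\neq\varnothing$ is reachable from every state. In the uncapped variant this holds because every end component has a settlement with all $u_i=W$. In the capped variant it follows from Lemma 3.

**Lemma 4.** *There are real functions $D(s,\lambda)$ and $A(e,\lambda)$, and a pure positional designer strategy $\alpha$, with the following properties.*

*(i) At exits, $A$ is the exit payoff. At the other nodes,*

$$A(e,\lambda)=\min\{PD(\cdot,\lambda)(e),\,R(e,\lambda)\},\qquad R(e,\lambda)=\min_{i\text{ unsaturated}}\big[A(e,\lambda+\delta\mathbf 1_i)-\delta\theta_i(e)\big],$$

$$D(s,\lambda)=\max\Big\{T(s,\lambda),\ \max_a A((s,a),\lambda)\Big\},$$

*where $\min\varnothing=+\infty$. The strategy $\alpha$ attains the last maximum.*

*(ii) From every node $(s,\lambda)$, $\alpha$ stops almost surely if the advocate always passes.*

*(iii) At each level, $D$ and $A$ are obtained from $T$ and $R$ by at most $|E|+1$ linear programs. Changing $R$ by at most $\xi$ changes them by at most $\xi$.*

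*Proof.* We treat the levels from the top down. Fix a level, so that $R$ is known, and omit $\lambda$.

For $Z\subseteq E$, consider the Markov decision process in which stopping ends the play with payoff $T(s)$, a pair $e\in Z$ ends it with payoff $R(e)$, and all other pairs move according to $P$. For the purpose of solving it, add one constant to all finite terminal payoffs to make them positive, and give infinite plays payoff $0$. The value $v_Z$ is the least non-negative solution of

$$v(s)\ge T(s),\qquad v(s)\ge R(e)\ \ (e\in Z),\qquad v(s)\ge Pv(e)\ \ (e\notin Z),$$

where $e$ ranges over the pairs at $s$. It is attained from all states by one positional strategy [15]. A terminal payoff is reachable from everywhere, so $v_Z>0$. Hence this strategy terminates almost surely.

Start with $Z=E$, or with $Z=\varnothing$ if $R=+\infty$. While some $e\in Z$ has $Pv_Z(e)\le R(e)$, remove it from $Z$. The old value satisfies the new inequalities, so values never increase. Thus every removed pair keeps satisfying $Pv_Z(e)\le R(e)$. At the end, let $D=v_Z$, with the constant subtracted again, and let $\alpha$ be the optimal strategy. We have $R<PD$ on $Z$ and $PD\le R$ outside $Z$. This proves (i).

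Suppose that (ii) fails. Then $\alpha$, played against passes, has a closed recurrent class without a stop. On this class $D(s)\le PD(\alpha(s))$, with strict inequality when $\alpha(s)\in Z$. Averaging over the stationary distribution shows that no pair of $Z$ is used. This contradicts termination in the decision process.

For (iii), let $D'$ be obtained from $R'$, where $|R-R'|\le\xi$. Suppose that the maximum of $D-D'$ exceeds $\xi$, and let $s$ attain it. Since $D'\ge T$, the strategy $\alpha$ selects a pair $e$ at $s$. We have $D(s)=\min\{PD(e),R(e)\}$ and $D'(s)\ge\min\{PD'(e),R'(e)\}$. The second minimum cannot be $R'(e)$, so $(D-D')(s)\le P(D-D')(e)$. Hence all successors of $e$ also attain the maximum, contradicting (ii). Symmetry gives $|D-D'|\le\xi$, and the bound for $A$ follows. ∎

The auxiliary game bounds all stable plans.

**Lemma 5.** *We have $\lambda^0\cdot\mathbb E[Y]\le D(s,\lambda^0)$ for every stable plan from $s$ in the uncapped variant, and for every stable $\beta$-plan from $s$ in the capped variant.*

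*Proof.* Let the advocate follow the plan, starting at $\lambda_0=\lambda^0$. After seeing $e_t$, he makes moves that attain the minimum defining $A$, until he passes or reaches an exit. Let $\lambda_{t+1}$ be the resulting level, and let $B_{t+1}$ be the total charge so far, with $B_0=0$. Both are $\mathcal F_t$-measurable.

Put $X_t=D(s_t,\lambda_t)-B_t$. If an exit is reached at time $t$, freeze the level and the charge, and set all later $X$ to $A(e_t,\lambda_{t+1})-B_{t+1}$. Until then,

$$\mathbb E[X_{t+1}\mid\mathcal F_t]=A(e_t,\lambda_t)-B_t\le X_t.$$

So $X$ is a bounded supermartingale, and its limit satisfies $\mathbb E[X_\infty]\le D(s,\lambda^0)$. The level and the charge are eventually constant, equal to $\lambda_\infty$ and $B_\infty$.

Suppose that no exit is reached, and let $s'$ occur infinitely often. Then $X_\infty\ge T(s',\lambda_\infty)-B_\infty$, and Lemma 3 gives $T(s',\lambda_\infty)\ge\lambda_\infty\cdot Y$. In the uncapped variant, we first reduce the rewards of the settlement until all $u_i\le W$. This does not decrease $\lambda_\infty\cdot u$, because each player has weight at most $1$ and the designer has weight $1$.

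If an exit is reached at time $t$, then $\mathbb E[Y\mid\mathcal F_t]\in K(e_t)$. Hence $X_\infty\ge\lambda_\infty\cdot\mathbb E[Y\mid\mathcal F_t]-B_\infty$. Together, the two cases give

$$D(s,\lambda^0)\ \ge\ \mathbb E[\lambda_\infty\cdot Y-B_\infty]\ =\ \lambda^0\cdot\mathbb E[Y]+\sum_{t}\sum_{i\in N}\mathbb E\big[(\lambda_{t+1}-\lambda_t)_i\,(Y_i-\theta_i(e_t))\big].$$

Every term of the double sum is non-negative by (1). ∎

The next lemma is the converse, and is the main step. For a randomised positional advocate strategy $\rho$, the pair $(\alpha,\rho)$ defines a finite Markov chain. It ends almost surely: a closed class that never ends would have a constant level, hence only passes, contradicting Lemma 4(ii). Let $U$ be the final vector and $\nu$ the number of raises. For a node $y$, put $h(y)=\mathbb E_y[U]$.

**Lemma 6.** *Let $\gamma\ge0$, and suppose that all final vectors have $u_i\in[0,L]$ for $i\in N$. Then there is a strategy $\rho$ such that:*

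*(i) $h_i(e,\lambda)\ge\theta_i(e)-\gamma$ for all nodes $(e,\lambda)$ and all $i\in N$;*

*(ii) for every state $s$, starting at $(s,\lambda^0)$,*

$$\lambda^0\cdot h(s,\lambda^0)\ \ge\ D(s,\lambda^0)+\delta\gamma\,\mathbb E[\nu]-\tfrac12\,\delta nL\sqrt m .$$

*Proof.* The chain is absorbing for every $\rho$. So $h$ solves a non-singular linear system and is continuous in $\rho$.

At a node $(e,\lambda)$ that is not an exit, give passing the score $0$, and give raising $i$ the score $\theta_i(e)-\gamma-h_i(e,\lambda)$. Map $\rho$ to the set of strategies that use only moves of maximal score. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\rho$.

We prove (i) from the top level down. At exits it follows from (2). If $i$ is saturated in the uncapped variant, then $h_i=W$. Now suppose that (i) fails at $(e,\lambda)$ for an unsaturated $i$. Then passing does not have maximal score. So $h(e,\lambda)$ is an average of vectors $h(e,\lambda')$ at higher levels. These all satisfy (i), a contradiction.

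The maximal score is therefore $0$ at every node. Consequently,

$$\text{if }\rho\text{ raises }i\text{ at }(e,\lambda)\text{ with positive probability, then }h_i(e,\lambda)=\theta_i(e)-\gamma.\tag{3}$$

For (ii), let $y_0,y_1,\dots$ be the chain, kept constant after it ends. Let $\lambda_{\rm end}$ be its last level and $B$ its total charge. By Lemma 4(i), the value $D$ or $A$ of the current node, minus the charge so far, is a bounded submartingale. Hence

$$\mathbb E[\lambda_{\rm end}\cdot U-B]\ge D(s,\lambda^0).\tag{4}$$

Let $I_{k,i}$ indicate that step $k$ raises $i$, and put $\Delta_{k,i}=h_i(y_{k+1})-h_i(y_k)$. A raise of $i$ at a pair $e$ adds $\delta(U_i-\theta_i(e))$ to $\lambda_{\rm end}\cdot U-B$. Conditioning on $y_0,\dots,y_{k+1}$ replaces $U_i$ by $h_i(y_{k+1})$. With (3), we obtain

$$\mathbb E[\lambda_{\rm end}\cdot U-B]=\lambda^0\cdot h(y_0)-\delta\gamma\,\mathbb E[\nu]+\delta\sum_{i\in N}\mathbb E\sum_kI_{k,i}\Delta_{k,i}.\tag{5}$$

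The sequence $h_i(y_k)$ is a martingale, so $\mathbb E\sum_k\Delta_{k,i}^2=\operatorname{Var}(U_i)\le L^2/4$. Also $\sum_kI_{k,i}\le m$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_kI_{k,i}\Delta_{k,i}\le L\sqrt m/2$. Now (4) and (5) give (ii). ∎

A *finite plan* is a finite Markov chain whose nodes are labelled by a pair and a non-negative reward vector. It starts at nodes with state $s_{\rm in}$. From a node with pair $e$, the state of the next node has law $P(\cdot\mid e)$. The plan has *margin* $\eta$ if $\mathbb E_y[Y_i]\ge\theta_i(e)+\eta$ for every $i\in N$ and every node $y$, where $e$ is the pair of $y$. It is *rational* if its probabilities and rewards are.

**Construction 1 (Strategies to Plan).** Run the chain $(\alpha,\rho)$, with raises taking no time. When $\alpha$ selects $e$ at level $\lambda$, the plan is at node $(e,\lambda)$ and plays $e$ without rewards. When $\alpha$ stops with a settlement $(C,x,r)$, the plan pays $r$ forever and draws its actions from a fixed full-support flow $x'$ on $C$.

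If there are no exits, this is a finite plan. As the flows $x'$ approach the flows $x$, its expected payoff at $(e,\lambda)$ approaches $h(e,\lambda)$. Its payoff after a stop approaches the vector of the settlement.

**Construction 2 (Plan to RM).** Given a rational finite plan, the machine stores the current node, pays its reward, and *recommends* its action profile. If everybody obeys and the game moves to $s'$, the machine draws the next node conditionally on $s'$.

After the first disobedience it enters an *alarm* mode for good. There it recommends the punishment of the first disobedient player, with ties broken by index. It pays nothing to the players who have ever disobeyed, and pays $3W-w_j(s)$ to every other player $j$.

Recommendations can be read off the public state of the machine. So always obeying is a pure positional strategy of $\mathcal G\dagger\mathcal M$, which we denote by $o_i$.

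**Lemma 7.** *Suppose that the plan has margin $\eta\in(0,W]$ and never pays a player more than $2W$. Then Construction 2 gives a $3nW$-RM. Moreover, for every distribution $\sigma$ over pure strategy profiles,*

$$\sum_{i\in N}\big[\mathsf{pay}_i(\sigma_{-i},o_i)-\mathsf{pay}_i(\sigma)\big]\ \ge\ \eta\,\Pr\nolimits_\sigma(\text{some player disobeys}).\tag{6}$$

*Proof.* The bound on the budget is immediate. By linearity, we may assume that $\sigma$ is a pure profile. The profiles $\sigma$ and $(\sigma_{-i},o_i)$ agree until $i$ first disobeys. We bound the gain of $i$ from switching to $o_i$, conditionally on a history at which this happens.

Suppose that another player disobeys at that step or has done so earlier. Then $o_i$ yields $3W$, whereas $\sigma_i$ yields at most $W$. The gain is at least $2W$.

Otherwise $i$ is the sole first offender, at a node with some pair $e$. Under $(\sigma_{-i},o_i)$, the play follows the plan until somebody else disobeys, and in that case $i$ receives $3W$. No play of the plan gives him more than $3W$. So $o_i$ yields at least the expected payoff of the plan, which is at least $\theta_i(e)+\eta$.

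Under $\sigma$, he receives no further rewards. If the others carried out the punishment forever, he would expect at most $\theta_i(e)$. The actual play differs from that one only if another player later disobeys. If this has conditional probability $z$, he expects at most $\theta_i(e)+Wz$. The gain is at least $\eta-Wz$.

Let $H_1$ be the event that there is a sole first offender, and $H_2$ the event that at least two players disobey at some time. On $H_2$, at least one player falls under the first case. Summing over the players, the left side of (6) is at least

$$\eta\Pr(H_1)-W\Pr(H_2)+2W\Pr(H_2)\ \ge\ \eta\Pr(H_1\cup H_2).\qquad∎$$

## 5 Solving Improvement Problems

We begin with synthesis for large budgets.

**Theorem 8.** *In both settings (R) and (P),*

$$V_{\rm strong}(\beta)=V_{\rm weak}(\beta)=V\qquad\text{for all }\beta\ge3nW.$$

*Given $\mathcal G$ and $\varepsilon$, one can compute a $3nW$-RM $\mathcal M$ with $(|\mathcal G|W/\varepsilon)^{O(n)}$ states such that:*

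1. *obedience is an NE of $\mathcal G\dagger\mathcal M$, with global payoff at least $V-\varepsilon$;*
2. *in every NE of $\mathcal G\dagger\mathcal M$, pure or randomised, all players obey almost surely.*

*Proof.* Take the uncapped variant with $m=(nW/\varepsilon)^2$. Put $D^*=D(s_{\rm in},\mathbf 1_g)$ and $\eta=\varepsilon/(6n)$. By Lemmas 2 and 5, $V\le D^*$.

Apply Lemma 6 with $\gamma=0$ and $L=W$. It gives $\rho$ with $h_i(e,\lambda)\ge\theta_i(e)$ everywhere, and

$$h_g(s_{\rm in},\mathbf 1_g)\ge D^*-\frac{nW}{2\sqrt m}=D^*-\frac\varepsilon2.$$

For a fixed end component, an optimal settlement solves a linear program. So the settlements can be taken rational, and they, $\alpha$ and $D^*$ are computable. Apply Construction 1 with rational flows $x'$ and a rational approximation of $\rho$. By continuity, we can make all expected payoffs change by at most $\eta$. Then add $2\eta$ to every reward of every player.

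The resulting plan has margin $\eta$ and pays each player at most $W+2\eta\le2W$. Its global payoff is at least

$$D^*-\varepsilon/2-\eta-2n\eta\ \ge\ D^*-\varepsilon.$$

These properties can be checked by linear algebra. So we can find such a plan by enumerating rational choices of $\rho$ and of the flows.

Apply Construction 2. A randomised profile is a distribution over pure profiles, so (6) applies to it. In an NE the left side of (6) is at most $0$, which proves item 2. If all players other than $i$ obey, only the term of $i$ remains in (6), so $i$ cannot gain by deviating. This proves item 1.

The plan has $|\mathcal G|^{O(1)}(m+1)^n$ nodes, and the alarm mode needs at most $n2^n$ states. Finally,

$$D^*-\varepsilon\ \le\ V_{\rm strong}(3nW)\ \le\ V\ \le\ D^*.\tag{7}$$

As $\varepsilon$ is arbitrary, the values coincide. ∎

The guarantee does not need exact equilibrium play. Consider any correlated play in which no player gains more than $\zeta$ by switching to obedience. By (6), disobedience has probability at most $6n^2\zeta/\varepsilon$. In particular, item 2 holds for all coarse correlated equilibria.

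We turn to the complexity of the value.

**Theorem 9.** *The following hold in both settings.*

1. *Given the values $p_i$, one can compute $V$ within $\varepsilon$ in time $(|\mathcal G|W/\varepsilon)^{O(n)}$.*
2. *With $W$ and $1/\varepsilon$ in unary, distinguishing $V\ge v$ from $V\le v-\varepsilon$ for a given rational $v$ is PSPACE-complete. Hardness holds for turn-based games with $W=1$.*

*Proof.* By (7), used with a constant fraction of $\varepsilon$, it suffices for the upper bounds to approximate $D^*$.

To compute $T(s,\lambda)$, enumerate the at most $|E|^n$ vectors $c$ with $c_i\in\{\theta_i(e):e\in E\}$. For each, keep the pairs with $\theta_i(e)\le c_i$ for all $i$, and take the maximal end component containing $s$, if there is one. Maximise $\lambda\cdot u$ over its flows and over $r\ge0$, subject to $c_i\le u_i\le W$. This is a linear program. Every settlement on a component $C$ is covered by the choice $c_i=\max_{e\in C}\theta_i(e)$.

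Now solve the $(m+1)^n$ levels by Lemma 4, rounding the results at each level. A chain of levels has length at most $nm+1$, and by Lemma 4(iii) the rounding errors only add up along it. So numbers of polynomial length suffice. This proves item 1.

For membership in PSPACE, compute the table of a level by recursive calls to the at most $n$ levels directly above it. The depth $nm+1$ is polynomial, and each call stores polynomially many bits. The values $p_i$ can be found in polynomial space by enumerating positional strategies.

For hardness we use stochastic satisfiability. An instance is a CNF formula with $k$ variables and $b$ clauses. The variables are set in order, some by a chooser and the others by fair coins. It is PSPACE-hard to distinguish instances in which the chooser can satisfy the formula surely from those in which she succeeds with probability at most $1/2$. This follows from the public-coin protocol for PSPACE [16] and the Cook–Levin encoding; see also [5].

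The game has one player for each literal, and the chooser, whose weights are $0$. To make an *offer* to a literal is to let it either continue or quit. Quitting leads to a sink where that literal has weight $1$ and all other weights are $0$.

The variables are set in order, and each literal that becomes true receives an offer. Then chance picks a clause uniformly, the chooser picks a literal of it, and that literal receives an offer. If nobody quits, the play ends in a final sink with $w_g=k+1$ and all other weights $0$.

In a positive instance, pay $1$ to each of the $k$ true literals in the final sink. Let the chooser satisfy the formula and pick a true literal, and let nobody quit. This is a pure NE with global payoff $1$.

Conversely, take any NE under any reward scheme. Applying (1) at its first offer shows that each literal expects at least the probability that it receives an offer. Moreover, $\sum_{j\in N^+}Y_j$ is at most the total weight $S$ of the sink reached. If $O$ is the number of distinct literals that receive an offer, it follows that $\mathbb E[Y_g]\le\mathbb E[S-O]$. Now $S-O=1$ if nobody quits and the last literal is true, and $S-O\le0$ otherwise. In a negative instance, therefore, $V\le1-1/(2b)$. ∎

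**Arbitrary budgets.** Under a small budget, the designer can no longer satisfy a saturated player by paying him. The capped variant replaces that payment by an exit.

**Theorem 10.** *In both settings, there is an algorithm that takes $\mathcal G$, a rational $\beta\ge0$ and $\varepsilon$, and does one of the following. Either it reports correctly that $V_{\rm weak}(\beta)=-\infty$, or it outputs a $(\beta+\varepsilon)$-RM together with a pure NE of global payoff at least $V_{\rm weak}(\beta)-\varepsilon$.*

*Proof.* Put

$$\eta=\frac{\varepsilon}{11n},\qquad L=W+\beta+\max w_g-\min w_g,\qquad k=\Big\lceil \frac{4nL}{\eta}\Big\rceil,\qquad m=k^4,\qquad \delta=k^{-3}.$$

All sets $K(s)$, $K(e)$ and $F(s)$ of the capped variant lie in one cube of side $L$. Assume first that $V_{\rm weak}(\beta)>-\infty$. By Lemma 2, some $u^*\in K(s_{\rm in})$ has $u^*_g\ge V_{\rm weak}(\beta)$. We show that a good finite plan of computably bounded size exists.

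*Phases.* Let $\Lambda$ be a finite set of probability vectors on $N^+$ that comes within $\ell_1$-distance $\eta/(2L)$ of every probability vector. For each $\lambda^0\in\Lambda$, apply Lemma 6 to the capped variant with $\gamma=\eta$. Call the resulting chain, started at $(s,\lambda^0)$, a *phase from $s$*. An exit requires at least $m$ raises. So Lemmas 5 and 6 give, for all $u\in K(s)$,

$$\lambda^0\cdot\big(h(s,\lambda^0)-u\big)\ \ge\ \eta k\Pr(\text{exit})-\frac{nL}{2k}\ \ge\ 4L\Pr(\text{exit})-\frac\eta8.$$

The left side is at most $L$, so every phase exits with probability at most $1/2$. The inequality also shows that, for every probability vector $\lambda$, some phase from $s$ has $\lambda\cdot(h-u)\ge-\eta$. By the minimax theorem, every $u\in K(s)$ therefore has a lottery over phases from $s$ whose average $h$ is at least $u-\eta$ in each coordinate.

*Linking the phases.* Start with the lottery for $u^*$. At an exit $(e,\lambda)$, decompose its final vector as in (2), let chance move to $s'$, and continue with the lottery for $u^{s'}$. From any node, the expected number of exits is at most $2$. So the linked chain stops almost surely.

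Along this chain, $h$ is a martingale except at exits, where each coordinate loses at most $\eta$ in expectation. The expected vector at the eventual stop is therefore at least $h-2\eta$. Apply Construction 1 with an error of at most $\eta$. This gives a finite plan with margin $-4\eta$ and global payoff at least $u^*_g-4\eta$. Add $5\eta$ to every reward of every player. The plan now has margin $\eta$, budget $\beta+5n\eta$, and global payoff at least $u^*_g-(5n+4)\eta$.

We have not computed this plan, since we do not know the sets $K$. However, its number of nodes is bounded by a number $\kappa$ that is computable from $|\mathcal G|$, $|\Lambda|$ and $m$.

*The algorithm.* Consider all finite plans with at most $\kappa$ nodes, margin $\eta$ and budget $\beta+5n\eta$. Fix the pairs that label the nodes, and the set of transitions of positive probability. The expected payoffs are then continuous rational functions of the probabilities and rewards. The first-order theory of the reals is decidable, so we can test whether such a plan exists. If none does, then $V_{\rm weak}(\beta)=-\infty$.

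Otherwise, compute an algebraic one whose global payoff is within $\eta$ of the supremum. Approximate it by a rational plan with the same transitions and no larger rewards, changing all payoffs by at most $\eta$. This plan has margin $0$ and budget at most $\beta+\varepsilon$. Its global payoff is at least $V_{\rm weak}(\beta)-(5n+6)\eta\ge V_{\rm weak}(\beta)-\varepsilon$.

Apply Construction 2, but pay nothing in the alarm mode. A player who alone disobeys at a pair $e$ is punished, and expects at most $\theta_i(e)$. Since the margin is $0$, obedience is an NE. ∎

## 6 Conclusion

The best and worst equilibria of a stochastic game cannot be evaluated, yet in settings (R) and (P) near-optimal incentives for it can be computed. With a budget of $3nW$, the designer loses nothing by being unable to select the equilibrium, and her optimum is approximated by the value of a finite zero-sum game. With smaller budgets, the weak problem remains solvable up to an arbitrarily small error in payoff and in budget.

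**Future work.** We have not treated strong improvement for budgets below $3nW$, or games with hidden actions. In concurrent games with randomised strategies, the machine of Theorem 8 keeps its guarantee, but we compare it only with pure equilibria of other machines. Finally, the bounds of Theorem 9 concern the value. Our synthesis procedure searches for a fixed point, and we do not know whether the machine itself can be built within the same bounds.
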